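# Tight Bounds for Approximate Solution Paths over the Unit Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex problems over the unit simplex that depend on one parameter, and ask for a solution path whose relative primal-dual gap never exceeds $\varepsilon$. Giesen, Jaggi and Laue constructed such paths from $O(1/\varepsilon)$ constant pieces. We show that $O(1/\sqrt\varepsilon)$ affine pieces suffice for a broad class of smooth problems. For the parameterized polytope distance problem with condition number $\kappa$, where their bound is at best $O(\kappa/\varepsilon)$, we prove that the worst-case number of pieces of any fixed degree $d\ge0$ is
$$\Theta\left(\left(\frac{\sqrt\kappa}{\varepsilon}\right)^{1/(d+1)}+\frac{\log\kappa}{\sqrt\varepsilon}\right).$$
We also reduce the size of globally valid coresets from $O(\varepsilon^{-2})$ to the optimal $\Theta(\varepsilon^{-3/2})$. The upper bounds apply to regularization paths of support vector machines and to multiple kernel learning.

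## 1 Introduction

Our subject is the solution path of a convex problem over the unit simplex as a single parameter varies. Exact paths can have exponentially many pieces [6]. Giesen, Jaggi and Laue [7] therefore asked for paths that keep Clarkson's relative primal-dual gap [3] below $\varepsilon$, and obtained them with $O(1/\varepsilon)$ constant pieces. For their central example, minimizing $x^T(K^{(1)}+sK^{(2)})x$ for all $s\ge0$, the bound is [7, Theorem 9]
$$O\left(\left(\frac{R_2}{\rho_1}+\frac{R_1}{\rho_2}\right)\frac1\varepsilon\right).\tag{1}$$
Here $\rho_i$ and $R_i$ are the minimum and maximum of $x^TK^{(i)}x$ on the simplex. The sum in (1) is at least $2\kappa$, where $\kappa:=\sqrt{R_1R_2/(\rho_1\rho_2)}$. We improve this bound, and our results have the following features:

(1) *Generality.* We need no strong convexity and no smoothness of the exact path.

(2) *Simplicity.* We interpolate between two solutions and repair the error greedily.

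(3) *Efficiency.* Path complexity, coreset size and running time all decrease.

(4) *Optimality.* For polytope distance the path complexity is tight in $\varepsilon$ and $\kappa$ simultaneously, for every fixed degree.

We discuss these points in turn.

*Generality:* Under bounds on derivatives up to order three, $O(1/\sqrt\varepsilon)$ affine pieces suffice, however often the support of the optimum changes (Theorem 5).

*Simplicity:* Taylor expansion of the exact path breaks down when the support changes. We replace the linear equations for the Taylor coefficients by inequalities. These always have short, sparse, non-negative approximate solutions, so the corrected path stays in the simplex.

*Efficiency:* For polytope distance the bounds compare as follows. In the last two rows the ratios $R_i/\rho_i$ are held fixed.

| | from [7] | this paper |
|---|---|---|
| constant pieces | $O(\kappa/\varepsilon)$ at best | $\Theta(\sqrt\kappa/\varepsilon)$ |
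| affine pieces | the same | $\Theta(\kappa^{1/4}/\sqrt\varepsilon)$ |
| pieces of fixed degree $d$ | the same | $\Theta\big((\sqrt\kappa/\varepsilon)^{1/(d+1)}+\varepsilon^{-1/2}\log\kappa\big)$ |
| globally valid coreset | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3/2})$ |
| time to compute a path | $O(n\varepsilon^{-2})$ | $O(n\varepsilon^{-3/2})$ |

*Optimality:* The first row uses exactly the definition of path complexity in [7]. It also shows that non-constant pieces are necessary to get below $1/\varepsilon$. Our lower bounds hold even if each piece is an arbitrary curve in a $d$-dimensional affine subspace.

**Related Work** Bounds of order $1/\sqrt\varepsilon$ are known for weaker notions of approximation. Mairal and Yu [10] gave one for the Lasso. Giesen, Müller, Laue and Swiercy [8] proved that $\Theta(1/\sqrt\varepsilon)$ solutions are necessary and sufficient to approximate the *objective value* of concavely parameterized problems, and Ndiaye et al. [11] treated further loss functions. These results allow a separately chosen dual vector as certificate. Clarkson's criterion requires the solution to certify itself through its own gradient. For a support vector machine, this guarantees that the classifier defined by the solution has nearly optimal margin [5]. By Theorem 13, no piecewise constant method meets this criterion with $o(1/\varepsilon)$ pieces.

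Linear interpolation of optimal solutions is classical in multiparametric programming [2]. Liu and Grigas [9] combine it with a trapezoid method to reach gradient norm $\varepsilon$ in $O(1/\sqrt\varepsilon)$ steps, and Dong, Grigas and Gupta [4] fit polynomials to the path. Both works concern unconstrained, strongly convex problems, and their rates rely on a smooth exact path.

## 2 Clarkson's Framework

Let $S_n=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1^Tx=1\}$, where $\mathbf 1$ is the all-ones vector and vector inequalities are coordinatewise. For a differentiable convex function $f$ that is non-negative on $S_n$, the primal-dual gap is
$$g(x):=\max_{z\in S_n}\nabla f(x)^T(x-z).$$
Throughout, $0<\varepsilon\le1$.

**Definition 1** *A point $x\in S_n$ is an* $\varepsilon$-approximation *if $g(x)\le\varepsilon f(x)$. An* $\varepsilon$-coreset *is a set of indices that contains the support of some $\varepsilon$-approximation.*

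Let $f(x)=x^TKx$ with $K$ positive semi-definite and $\rho:=\min_{S_n}f>0$. Then $x$ is an $\varepsilon$-approximation exactly if
$$Kx\ge(1-\varepsilon/2)f(x)\mathbf 1.\tag{2}$$
Multiplying (2) by an optimal solution and using Cauchy-Schwarz gives $\sqrt{\rho f(x)}\ge(1-\varepsilon/2)f(x)$. Thus every $\varepsilon$-approximation satisfies
$$f(x)\le(1+\varepsilon)^2\rho.\tag{3}$$
To verify (2) it is enough to find a number $F>0$ with
$$Kx\ge(1-\varepsilon/4)F\,\mathbf 1\qquad\text{and}\qquad f(x)\le(1+\varepsilon/4)F.\tag{4}$$

We use one published result [3, 5]. If all $K_{ii}\le1$, then for $0<\eta\le1$ the Frank-Wolfe algorithm, started at a vertex, finds an $\eta$-approximation in $O(1/(\eta\rho))$ steps. Each step takes $O(n)$ operations and adds at most one index to the support.

## 3 Optimizing Parameterized Functions

We now minimize a family of convex functions $f_t$, $t\in[0,1]$, over $S_n$. We write $g_t$ for the gap and $h(t):=\min_{S_n}f_t$ for the optimal value.

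**Definition 2** *An* $\varepsilon$-path *assigns to each $t$ an $\varepsilon$-approximation $x(t)$ for $f_t$. The* path complexity of degree $d$ *is the least number of intervals in a partition of the parameter range such that some $\varepsilon$-path is a polynomial of degree at most $d$ on each of them.*

For $d=0$ this is Definition 4 of [7]. Below, $D$ denotes differentiation in $x$.

**Definition 3** *Let $M\ge1$. The family is* $M$-regular *if $f_t(x)$ is jointly $C^3$ near $S_n\times[0,1]$, and for all $x\in S_n$, $t\in[0,1]$ and $v,w\in S_n-S_n$ we have $f_t(x)\ge1$ and*
$$|\partial_tf|,\ |\partial_t^2f|,\ |\partial_t^2Df[w]|\le M,$$
$$|\partial_tD^2f[v,w]|\le M\sqrt{D^2f[v,v]},\qquad |D^3f[v,v,w]|\le M\,D^2f[v,v].$$

The last condition is a form of Bach's generalized self-concordance [1]. The next lemma turns a small error in the objective into a gap of the same order.

**Lemma 4** *Let the family be $M$-regular and let $0<b-a\le1/N$. Let $x_a,x_b$ be optimal at $a,b$, with*
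$$f_a(x_b)\le h(a)+M/N^2,\qquad f_b(x_a)\le h(b)+M/N^2.$$
*For $\lambda\in[0,1]$ put $t=(1-\lambda)a+\lambda b$ and $x=(1-\lambda)x_a+\lambda x_b$. Then $g_t(x)\le8M^3/N^2$.*

*Proof:* Write $\ell=b-a$, $v=x_b-x_a$ and $\bar h(\lambda)=(1-\lambda)h(a)+\lambda h(b)$. For $y\in\{x_a,x_b\}$,
$$f_t(y)\le(1-\lambda)f_a(y)+\lambda f_b(y)+M\ell^2/8\le\bar h(\lambda)+2M/N^2.$$
By convexity, $f_t(x)$ obeys the last bound as well.

Fix $z\in S_n$ and let $\omega(\lambda)=f_t(x)+Df_t(x)[z-x]$. It remains to show $\omega\ge\bar h-6M^3/N^2$. Optimality gives $\omega(0)\ge h(a)$ and $\omega(1)\ge h(b)$. With $q_t=D^2f_t(x)[v,v]$,
$$\begin{aligned}\omega''&=\ell^2\big(\partial_t^2f+\partial_t^2Df[z-x]\big)+2\ell\,\partial_tD^2f[v,z-x]+D^3f[v,v,z-x]-q_t\\&\le2M\ell^2+2M\ell\sqrt{q_t}+Mq_t\ \le\ 3M\ell^2+2Mq_t.\end{aligned}$$
For fixed $x$ we have $|\partial_tq_t|\le M\sqrt{q_t}$, so $\sqrt{q_t}\le\sqrt{q_a}+M\ell/2$. Hence $\omega''\le4M^3\ell^2+4Mq_a$. Taylor's formula for $f_a$ along the segment gives
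$$\int_0^1(1-\lambda)q_a\,d\lambda=f_a(x_b)-h(a)-Df_a(x_a)[v]\le M/N^2.$$
The chord of $\omega$ exceeds $\omega(\lambda)$ by $\int_0^1G(\lambda,s)\omega''(s)\,ds$, where $G(\lambda,s)=\min(\lambda,s)(1-\max(\lambda,s))$ lies in $[0,1-s]$. This excess is at most $2M^3\ell^2+4M^2/N^2\le6M^3/N^2$. □

**Theorem 5** *An $M$-regular family has path complexity of degree one at most $4\lceil\sqrt{8M^3/\varepsilon}\,\rceil+1$.*

*Proof:* Let $N=\lceil\sqrt{8M^3/\varepsilon}\,\rceil$. We subdivide by length and by slope, the standard device behind $1/\sqrt\varepsilon$ bounds for objective values (compare [8]).

The function $\tilde h(t)=h(t)-Mt^2/2$ is a minimum of concave functions, and its slopes lie in $[-2M,M]$. Cut $[0,1]$ at the multiples of $1/N$. For each multiple $\sigma$ of $M/N$ in $[-2M,M]$, also cut at a maximizer of $\tilde h(t)-\sigma t$. This leaves at most $4N+1$ intervals. In the interior of each interval $[a,b]$, any two supergradients of $\tilde h$ differ by at most $M/N$.

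Let $x$ be optimal at some $t\in(a,b)$. The concave function $\varphi(s)=f_s(x)-Ms^2/2$ lies above $\tilde h$ and touches it at $t$, so $\varphi'(t)$ is a supergradient of $\tilde h$ at $t$. For $s\in[a,b]$ we obtain
$$f_s(x)-h(s)\le\tilde h(t)+\varphi'(t)(s-t)-\tilde h(s)\le M/N^2.$$
Take for $x_a$ and $x_b$ limit points of such solutions as $t\downarrow a$ and $t\uparrow b$. They satisfy the hypotheses of Lemma 4, and their interpolation has $g_t\le\varepsilon\le\varepsilon f_t$. □

The $\Omega(1/\varepsilon)$ example of [7, Section 3.1] is not differentiable in $t$, so it lies outside this class.

### 3.1 The Weighted Sum of Two Convex Functions

**Corollary 6** *Let $f^{(1)},f^{(2)}$ be convex, $C^3$ and non-negative on $S_n$, and let $0<s_{\min}<s_{\max}<\infty$. Suppose that on $S_n$, for all $v,w\in S_n-S_n$ and $i=1,2$,*
$$f^{(1)}+s_{\min}f^{(2)}\ge1,\qquad f^{(2)},\ D^2f^{(2)}[w,w]\le M_0,\qquad|D^3f^{(i)}[v,v,w]|\le M_0D^2f^{(i)}[v,v].$$
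*Then $f^{(1)}+sf^{(2)}$, $s\in[s_{\min},s_{\max}]$, has path complexity of degree one $O(1/\sqrt\varepsilon)$. The constant depends only on $M_0,s_{\min},s_{\max}$.*

*Proof:* Map the range affinely to $[0,1]$. Second derivatives in the parameter vanish, and the third-derivative condition is preserved by positive combinations. Cauchy-Schwarz gives $|D^2f^{(2)}[v,w]|\le\sqrt{M_0D^2f[v,v]/s_{\min}}$ for $f=f^{(1)}+sf^{(2)}$. So Theorem 5 applies. □

The third-derivative condition holds for quadratic functions, and for logistic and log-sum-exp losses with bounded data.

## 4 Applications

For quadratic objectives we can cover the whole range $s\in[0,\infty]$ and determine the effect of both the degree and the conditioning.

### 4.1 A Parameterized Polytope Distance Problem

For positive semi-definite $K^{(1)},K^{(2)}$ consider
$$\min_{x\in S_n}\ x^T\big(K^{(1)}+sK^{(2)}\big)x,\qquad s\in[0,\infty].\tag{5}$$

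**Definition 7** *Let $\rho_i=\min_{x\in S_n}x^TK^{(i)}x$ and $R_i=\max_jK^{(i)}_{jj}$. As in [7], we assume separability, that is, $\rho_1,\rho_2>0$. The* condition number *of Problem 5 is $\kappa=\sqrt{R_1R_2/(\rho_1\rho_2)}\ge1$.*

Definition 1 is unaffected by scaling the objective. We may therefore put $A=K^{(1)}/R_1$, $B=K^{(2)}/R_2$ and work with
$$K_t=(1-t)A+tB,\qquad f_t(x)=x^TK_tx,\qquad t=\frac{sR_2}{R_1+sR_2}\in[0,1].$$
Degrees refer to the parameter $t$. All entries of $A$ and $B$ lie in $[-1,1]$, and $h(0)h(1)=\kappa^{-2}$.

Our corrections come from the following lemma, whose proof is a variant of the perceptron argument [12].

**Lemma 8** *Let $K$ be positive semi-definite with all $K_{ii}\le1$, and write $\|u\|=\sqrt{u^TKu}$. Let $\tau>0$ and $\alpha\ge0$, and suppose $c^Tu\le\alpha\|u\|$ for all $u$. Starting from $u=0$, add $\tau e_i$ to $u$ as long as some $i$ has $(Ku)_i<c_i-\tau$. This stops after at most $\alpha^2/\tau^2$ steps, with*
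$$u\ge0,\qquad Ku\ge c-\tau\mathbf 1,\qquad\|u\|\le2\alpha.$$

*Proof:* The potential $\psi(u)=\frac12\|u\|^2-c^Tu$ starts at zero and drops by more than $\tau^2/2$ in each step. Moreover $\psi(u)\ge\frac12\|u\|^2-\alpha\|u\|\ge-\alpha^2/2$. This bounds the number of steps, and $\psi(u)\le0$ gives $\|u\|\le2\alpha$. □

Now fix an interval $[a,b]\subset(0,\frac12]$ and set
$$\delta=\frac{b-a}{a},\qquad\Delta=K_b-K_a=(b-a)(B-A),\qquad\|v\|=\sqrt{v^TK_av}.$$
Since $aA\preceq K_a$ and $aB\preceq K_a$, we have $-\delta K_a\preceq\Delta\preceq\delta K_a$, and so
$$|u^T\Delta v|\le\delta\|u\|\|v\|.\tag{6}$$
For $y\in S_n$, and in particular for $y=e_i$, two applications of Cauchy-Schwarz give
$$|y^T\Delta v|\le(b-a)\big(\sqrt{v^TAv}+\sqrt{v^TBv}\big)\le\frac{(b-a)\|v\|}{\sqrt{a(1-a)}}\le\delta\sqrt{2a}\,\|v\|.\tag{7}$$

Algorithm 1 builds one piece of the path, in the local parameter $\lambda=(t-a)/(b-a)$.

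**Algorithm 1** CorrectedPiece$(\varepsilon,a,b,x_a,x_b)$

1. Set $H:=f_a(x_a)$, $\tau:=\varepsilon H/10$, $w_0:=x_a-x_b$ and $m:=1$.
2. **While** some coordinate of $\Delta w_{m-1}$ is less than $-\tau$:
   - obtain $u_m$ from Lemma 8 with $K=K_a$ and $c=-\Delta w_{m-1}$;
   - set $\sigma_m:=\mathbf 1^Tu_m$ and $w_m:=u_m-\sigma_mx_a$, and increase $m$ by one.
3. **Return** $x(\lambda):=x_b+(1-\lambda)\sum_{k=0}^{m-1}\lambda^kw_k$.

The output has degree at most $m$ and joins $x_a$ to $x_b$.

**Lemma 9** *Let $\mu\ge\sqrt{2a/h(a)}$, and assume $\delta\le\frac14$ and $\nu:=\delta\min(1,\mu)\le\sqrt\varepsilon/10$. Let $x_a,x_b$ be $\eta$-approximations at $a,b$, where $0\le\eta\le\varepsilon/100$.*

*(i) Algorithm 1 performs at most $1/h(a)$ steps of Lemma 8 in total, and returns an $\varepsilon$-path on $[a,b]$.*

*(ii) Suppose also that $\eta=0$ and $(4\delta)^{d+1}\mu\le\varepsilon$. If $d\ge1$, the returned path has degree at most $d$. If $d=0$, the constant $x_a$ is an $\varepsilon$-path on $[a,b]$.*

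*Proof:* *The endpoints.* On $[a,b]$ we have $\frac34K_a\preceq K_t\preceq\frac54K_a$. Together with (3) this gives
$$0.7H\le f_b(x_b)\le1.3H,\qquad\|x_a\|=\sqrt H,\qquad\|x_b\|\le1.5\sqrt H.$$
Since $\sqrt{2a}\le\mu\sqrt H$, inequalities (6) and (7) yield
$$|y^T\Delta v|\le1.5\,\nu\sqrt H\,\|v\|\qquad\text{for }y\in\{x_a,x_b\}.\tag{8}$$
By (2), $w_0^TK_ax_a\le\frac\eta2H$ and $-w_0^TK_bx_b\le\frac\eta2f_b(x_b)$. Their sum gives $\|w_0\|^2-w_0^T\Delta x_b\le1.15\,\eta H$. With (8) we get
$$\|w_0\|\le1.5(\nu+\sqrt\eta)\sqrt H\le0.3\sqrt{\varepsilon H}.\tag{9}$$

*The corrections.* By (6), Lemma 8 applies in round $k$ with $\alpha=\delta\|w_{k-1}\|$. As $u_k\ge0$, (2) gives $u_k^TK_ax_a\ge(1-\eta/2)\sigma_kH$, and therefore
$$0\le\|w_k\|^2\le\|u_k\|^2-(1-\eta)\sigma_k^2H.$$
It follows that for $k\ge1$
$$\|w_k\|\le\|u_k\|\le(2\delta)^k\|w_0\|,\qquad\sigma_k\le1.01\,\|u_k\|/\sqrt H.$$
By (7), for $k\ge0$,
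$$\|\Delta w_k\|_\infty\le\delta\mu\sqrt H\,(2\delta)^k\|w_0\|.\tag{10}$$
So the loop terminates.

If $\mu\le1$, then (9) and (10) give $\|\Delta w_0\|_\infty\le0.03\,\varepsilon H<\tau$, and the loop is never entered. Otherwise $\delta=\nu\le\sqrt\varepsilon/10$, and we sum geometric series. In both cases
$$U:=\sum_{k\ge1}\|u_k\|\le0.075\,\varepsilon\sqrt H,\qquad\sigma:=\sum_{k\ge1}\sigma_k\le0.08\,\varepsilon.$$
When $\mu>1$, the number of steps is at most $\delta^2\|w_0\|^2/((1-4\delta^2)\tau^2)\le1/H\le1/h(a)$.

*Feasibility.* The coordinates of each $w_k$ sum to zero, and
$$x(\lambda)=(1-\lambda)\Big(1-\sum_{k\ge1}\lambda^k\sigma_k\Big)x_a+\lambda x_b+(1-\lambda)\sum_{k\ge1}\lambda^ku_k\ \ge\ 0.$$
Thus $x(\lambda)\in S_n$.

*The gap.* We verify (4) with $F=(1-\lambda)H+\lambda f_b(x_b)\ge0.7H$. Expanding with $K_t=K_a+\lambda\Delta$ gives
$$\begin{aligned}K_tx(\lambda)={}&(1-\lambda)K_ax_a+\lambda K_bx_b\\&+(1-\lambda)\sum_{k=1}^{m-1}\lambda^k\big(K_aw_k+\Delta w_{k-1}\big)+(1-\lambda)\lambda^m\Delta w_{m-1}.\end{aligned}$$
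By construction, $K_aw_k+\Delta w_{k-1}\ge-\sigma_kK_ax_a-\tau\mathbf 1$ and $\Delta w_{m-1}\ge-\tau\mathbf 1$. Since $(1-\lambda)\sum_{k=1}^m\lambda^k\le1$, every coordinate of $K_tx(\lambda)$ is at least
$$(1-\sigma)(1-\eta/2)F-\tau\ \ge\ \big(1-(0.08+0.005+0.143)\varepsilon\big)F\ \ge\ (1-\varepsilon/4)F.$$

For the second half of (4), let $y=(1-\lambda)x_a+\lambda x_b$. Convexity, (8) and (9) give
$$f_t(y)\le(1-\lambda)f_t(x_a)+\lambda f_t(x_b)=F+\lambda(1-\lambda)(x_a+x_b)^T\Delta w_0\le F+0.0225\,\varepsilon H.$$
Also $\|x(\lambda)-y\|\le U/4$. By the triangle inequality for the seminorm $\sqrt{f_t}$,
$$\sqrt{f_t(x(\lambda))}\le\sqrt{f_t(y)}+\sqrt{5/4}\;U/4\le(1+0.017\varepsilon+0.026\varepsilon)\sqrt F.$$
Hence $f_t(x(\lambda))\le(1+\varepsilon/4)F$, which proves (i).

*The degree.* If $\eta=0$, then (9) gives $\|w_0\|\le1.5\,\delta\sqrt H$. Let $d\ge1$. If $w_{d-1}$ is computed, then by (10)
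$$\|\Delta w_{d-1}\|_\infty\le\tfrac38(2\delta)^{d+1}\mu H\le\tfrac3{32}\varepsilon H<\tau.$$
So $m\le d$. For $d=0$, (7) gives $K_tx_a\ge(1-\delta\mu)H\mathbf 1$ and $f_t(x_a)\le(1+\delta\mu)H$. As $\delta\mu\le\varepsilon/4$, condition (4) holds with $F=H$. □

It remains to choose the intervals. They will depend only on $\kappa$, $\varepsilon$ and $d$.

**Theorem 10** *For every $d\ge0$, the path complexity of degree $d$ of Problem 5 is*
$$O\left((d+1)\left(\frac{\sqrt\kappa}{\varepsilon}\right)^{1/(d+1)}+\frac{\log(2\kappa)}{\sqrt\varepsilon}\right),$$
*with an absolute constant. For $d\ge1$ this is attained by a continuous path.*

*Proof:* By symmetry in $A$ and $B$ it suffices to cover $[0,\frac12]$. Let $J$ be the least integer with $a_0:=2^{-J-1}\le\varepsilon/(10\kappa^2)$. For $0<a\le\frac12$,
$$h(a)\ge(1-a)h(0)+ah(1)\ge2\sqrt{a(1-a)}/\kappa\ge\sqrt{2a}/\kappa.$$
On the block $[2^{-j-1},2^{-j}]$, $1\le j\le J$, we may therefore use $\mu_j=\sqrt\kappa\,2^{(1-j)/4}$ in Lemma 9. Split this block into
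$$N_j=\left\lceil\max\left\{4,\ \frac{10\min(1,\mu_j)}{\sqrt\varepsilon},\ 4\Big(\frac{\mu_j}{\varepsilon}\Big)^{1/(d+1)}\right\}\right\rceil\tag{11}$$
equal intervals, and fix one optimal solution at every endpoint. Each interval has $\delta\le1/N_j$, so Lemma 9 supplies a piece of degree at most $d$. For $d\ge1$, neighbouring pieces agree at their common endpoint.

On $[0,a_0]$ we keep the solution $x$ chosen at $a_0$. In fact, any $\varepsilon/100$-approximation at $a_0$ will do. Put $F=f_{a_0}(x)\ge0.9\,h(0)\ge0.9/\kappa^2$, so that $a_0\le\varepsilon F/9$. On $[0,a_0]$, the value $f_t(x)$ and the coordinates of $K_tx$ vary by at most $2a_0\le2\varepsilon F/9$. Since $\frac29+\frac1{200}\le\frac14$, condition (4) holds.

The bound follows by summing (11), using
$$J=O\big(\log(2\kappa/\varepsilon)\big),\qquad\sum_j\min(1,\mu_j)=O\big(\log(2\kappa)\big),\qquad\sum_{j\ge1}2^{\frac{1-j}{4(d+1)}}=O(d+1).\qquad\square$$

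### 4.2 Lower Bound

Call an interval a *$d$-piece* of a path if the values of the path on it span a linear space of dimension at most $d+1$. This includes polynomials of degree $d$ in any parameterization, so we return to the parameter $s$ of Problem 5. Each term of Theorem 10 has its own example.

**Lemma 11** *For every $d\ge0$ there is $c_d>0$ with the following property. For each $L\ge10(d+1)$ there is an instance with $\kappa\le2L^2$ on which every $\varepsilon$-path needs at least $c_d(L/\varepsilon)^{1/(d+1)}$ $d$-pieces.*

*Proof:* Let $r=d+1$ and $n=2r$. Put $y_0=\mathbf 1^Tx$ and $y_k=L(x_k-x_{r+k})$ for $1\le k\le r$, and define
$$x^TK^{(1)}x=y_0^2+\sum_{k=1}^r(y_k-y_0)^2,\qquad x^TK^{(2)}x=y_0^2+\sum_{k=1}^r\frac{y_k^2}{k}.$$
On $S_n$ we have $y_0=1$, and $y=(y_1,\dots,y_r)$ ranges over the ball $\|y\|_1\le L$. Moreover $\rho_i\ge1$ and $R_i\le2L^2$.

Let $x$ be an $\varepsilon$-approximation at $s\in[0,1]$. Comparing with $y=0$ and using (3), its objective value is at most $4(r+2)\le12r$. Hence $\|y\|_1\le r+\sqrt{12}\,r\le L/2$. The gradient $G$ with respect to $y$ has coordinates $2(1+s/k)\big(y_k-\frac k{k+s}\big)$. The gap equals $G^Ty+L\|G\|_\infty$, which is at least $\frac L2\|G\|_\infty$. Therefore
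$$\Big|y_k-\frac k{k+s}\Big|\le\zeta:=\frac{12r\varepsilon}{L}\qquad(1\le k\le r).\tag{12}$$

Suppose that a $d$-piece contains a closed subinterval of $[0,1]$ of length $\ell>0$. Choose $s_0<\dots<s_r$ in it with spacing $\ell/r$. There is a linear dependence $\sum_i\beta_ix(s_i)=0$ with $\sum_i|\beta_i|=1$. Applying the linear forms $y_0,\dots,y_r$ to it and using (12) gives
$$\sum_i\beta_i=0,\qquad\Big|\sum_i\frac{\beta_i}{k+s_i}\Big|\le\zeta\qquad(1\le k\le r).$$
Choose $j$ with $|\beta_j|\ge1/(r+1)$, and expand in partial fractions:
$$\varphi(s):=\frac{\prod_{i\ne j}(s-s_i)}{\prod_{k=1}^r(k+s)}=1+\sum_{k=1}^r\frac{\gamma_k}{k+s},\qquad|\gamma_k|\le(r+1)^r.$$
Since $\varphi(s_i)=0$ for $i\ne j$,
$$\frac1{r+1}\Big(\frac{\ell}{r(r+1)}\Big)^r\le|\beta_j\varphi(s_j)|=\Big|\sum_i\beta_i\varphi(s_i)\Big|\le r(r+1)^r\zeta.$$
Thus $\ell\le(\varepsilon/L)^{1/r}/c_d$ for a constant $c_d>0$. The pieces must cover $[0,1]$, and the claim follows. □

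The second example places the points on a convex curve, as is usual for $1/\sqrt\varepsilon$ lower bounds. We choose a hyperbola, so that every scale contributes equally.

**Lemma 12** *For each $\kappa\ge1$ there is an instance with condition number at most $\kappa$ on which every $\varepsilon$-path needs at least $\ln\kappa/(8(d+1)\sqrt\varepsilon)$ $d$-pieces.*

*Proof:* Let $\theta_j=4j\sqrt\varepsilon$ for $0\le j\le m:=\lfloor\ln\kappa/(8\sqrt\varepsilon)\rfloor$, and define
$$x^TK^{(1)}x=\Big(\sum_jx_je^{-\theta_j}\Big)^2,\qquad x^TK^{(2)}x=\Big(\sum_jx_je^{\theta_j}\Big)^2.$$
Then $R_i/\rho_i=e^{2\theta_m}\le\kappa$. At $s_j=e^{-4\theta_j}$, the objective multiplied by $e^{2\theta_j}/2$ is
$$\frac12\Big(\sum_kx_ke^{\theta_j-\theta_k}\Big)^2+\frac12\Big(\sum_kx_ke^{\theta_k-\theta_j}\Big)^2\ge\Big(\sum_kx_k\cosh(\theta_k-\theta_j)\Big)^2\ge1+16\varepsilon(1-x_j).\tag{13}$$
Its minimum is $1$, attained at $e_j$. By (3), an $\varepsilon$-approximation at $s_j$ has value at most $1+3\varepsilon$, so its $j$-th coordinate exceeds $\frac12$. The matrix with columns $x(s_0),\dots,x(s_m)$ is thus strictly diagonally dominant by columns, and hence invertible. A $d$-piece can therefore contain at most $d+1$ of the $m+1$ values $s_j$. □

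We arrive at our main theorem.

**Theorem 13** *Fix $d\ge0$. For all $\kappa\ge200$ and $0<\varepsilon\le1$, the largest path complexity of degree $d$ among instances of Problem 5 with condition number at most $\kappa$ is*
$$\Theta\left(\left(\frac{\sqrt\kappa}{\varepsilon}\right)^{1/(d+1)}+\frac{\log\kappa}{\sqrt\varepsilon}\right),$$
*with constants that depend only on $d$.*

*Proof:* The upper bound is Theorem 10. If $\kappa\ge200(d+1)^2$, take the harder of the instances from Lemma 11, with $L=\sqrt{\kappa/2}$, and Lemma 12. Otherwise $d\ge1$ and $\kappa$ is bounded in terms of $d$. The first term is then $O(1/\sqrt\varepsilon)$, and Lemma 12 suffices. □

### 4.3 Globally Valid Coresets

An $\varepsilon$-coreset is *globally valid* if it is an $\varepsilon$-coreset at every parameter value. Let $\hat\kappa=\max(R_1/\rho_1,R_2/\rho_2)$, so that $\kappa\le\hat\kappa$.

**Theorem 14** *Problem 5 has a globally valid $\varepsilon$-coreset of size $O(\hat\kappa\log(2\kappa)\,\varepsilon^{-3/2})$. It can be computed, together with an $\varepsilon$-path supported on it, in $O(n\hat\kappa\log(2\kappa)\,\varepsilon^{-3/2})$ operations, given $\kappa$. Conversely, for every $W\ge1$ there is an instance with $\hat\kappa\le15W$ on which every globally valid $\varepsilon$-coreset has at least $W\varepsilon^{-3/2}/112$ elements.*

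*Proof:* Use the grid of Theorem 10 without the third entry in (11). It has $O(\log(2\kappa)/\sqrt\varepsilon)$ points. Since $h(t)\ge1/\hat\kappa$, the Frank-Wolfe algorithm finds an $\varepsilon/100$-approximation at each grid point in $O(\hat\kappa/\varepsilon)$ steps. Join these solutions by Algorithm 1, and extend the path by constants at both ends as before. By Lemma 9(i) this is an $\varepsilon$-path, and each interval needs at most $\hat\kappa$ further steps. Every step adds at most one index. It costs $O(n)$ operations if we maintain the products of the current vector with $A$ and $B$. Each round of Algorithm 1 contains at least one step and needs $O(n)$ further operations.

For the lower bound, take the construction of Lemma 12 with $m=\lfloor1/(4\sqrt\varepsilon)\rfloor$, so that all $\theta_j\in[0,1]$. Replace each index by a group of $\lceil4W/\varepsilon\rceil$ copies, and add $W$ times the identity to both matrices. Then $\hat\kappa\le e^2(1+W)\le15W$.

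The scaled objective in (13) gains the term $W\cosh(2\theta_j)\|x\|_2^2$, where $1\le\cosh(2\theta_j)\le4$. The uniform distribution on group $j$ therefore has value at most $1+\varepsilon$. By (3), an $\varepsilon$-approximation $x$ at $s_j$ has value at most $(1+\varepsilon)^3\le1+7\varepsilon$. If $X_j$ is its total weight on group $j$, then
$$16\varepsilon(1-X_j)+W\|x\|_2^2\le7\varepsilon.$$
So $X_j>\frac12$, and by Cauchy-Schwarz $x$ uses at least $X_j^2/\|x\|_2^2\ge W/(28\varepsilon)$ indices of group $j$. There are at least $1/(4\sqrt\varepsilon)$ disjoint groups. □

### 4.4 Support Vector Machines and Multiple Kernel Learning

The $\ell_2$-loss support vector machines of [7, Section 4.2] minimize $x^T(K+\frac1cI)x$ over $S_n$. Suppose $\max_iK_{ii}=1$, $\rho=\min_{S_n}x^TKx>0$ and $0<c_{\min}\le1$. For the range $c\ge c_{\min}$, Corollary 10 of [7] gives $O(1/(\rho\,c_{\min}\,\varepsilon))$ constant pieces.

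**Corollary 15** *The regularization path for $c\ge c_{\min}$ can be $\varepsilon$-approximated by each of the following:*

*(i) $O(\rho^{-1/2}c_{\min}^{-1/4}\varepsilon^{-1})$ constant pieces;*

*(ii) $O(\rho^{-1/4}c_{\min}^{-1/8}\varepsilon^{-1/2})$ line segments;*

*(iii) $O\big(\varepsilon^{-1/2}\log\frac{2}{\rho c_{\min}}\big)$ pieces of degree $O\big(\log\frac{2}{\rho c_{\min}\varepsilon}\big)$.*

*Proof:* Take $K^{(1)}=K$ and $K^{(2)}=K+I/c_{\min}$. Up to scaling, Problem 5 then runs through exactly the required matrices, and $\kappa\le\sqrt{2/c_{\min}}/\rho$. Apply Theorem 10 with $d=0$, $d=1$ and $d=\lceil\log_2(2\kappa/\varepsilon)\rceil$. □

Learning a convex combination of two kernels is Problem 5 for the matrices $K^{(i)}+\frac1cI$, which are always separable [7, Section 4.3]. Theorem 10 and the upper bounds of Theorem 14 apply to it directly.

## 5 Conclusion

Interpolation lowers the number of pieces needed for a small primal-dual gap from $O(1/\varepsilon)$ to $O(1/\sqrt\varepsilon)$ for regular families. For polytope distance we have determined the path complexity of every fixed degree up to constant factors, and the size of globally valid coresets up to a factor $\log(2\kappa)$. Removing this factor remains open. Our theorems do not cover the minimum enclosing ball of moving points, also studied in [7], because that problem can violate the mixed-derivative condition of Definition 3.
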